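# Operator Norms and Safe Step Sizes: A Dichotomy under Exponential-Time Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive methods for split feasibility problems are motivated by the difficulty of computing operator norms and Lipschitz constants. A step size, however, needs only a rough upper bound. We study how rough an efficiently computable bound must be. For fixed rational or infinite exponents, the $\ell_p\to\ell_q$ norm of a matrix is known to be approximable within a constant factor if $p=1$, $q=\infty$ or $q\le 2\le p$. We prove that in every other case, assuming the randomized Gap Exponential Time Hypothesis, no polynomial-time algorithm achieves a factor $n^{o(1)}$, even on $n\times n$ sign matrices. Assuming only the randomized Exponential Time Hypothesis, we exclude the factor $n^{1/(\log\log n)^K}$ for an absolute constant $K$. This includes the $\ell_2\to\ell_4$ norm. Stronger bounds hold when $p=q$. We apply the results to Lipschitz constants of monotone operators in Euclidean space, sparse eigenvalues and the spectral norm of tensors.

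## 1. Introduction

The Split Feasibility Problem of Censor and Elfving [7] is posed for closed convex sets $\mathcal C,\mathcal Q$ and a matrix $L$:

$$\text{find } u\in\mathcal C \text{ such that } Lu\in\mathcal Q. \tag{1.1}$$

Byrne [6] solved it by the iteration

$$u_{j+1}=P_{\mathcal C}\big(u_j-\lambda L^*(I-P_{\mathcal Q})Lu_j\big),\qquad 0<\lambda<2/\|L\|^2. \tag{1.2}$$

In Banach space versions of this method (see [23]), the relevant quantity for a map from $\ell_p$ to $\ell_q$ is

$$\|L\|_{p\to q}=\max_{x\ne0}\|Lx\|_q/\|x\|_p .$$

Similarly, Tseng's method [26] for monotone inclusions with a Lipschitz operator $A$ admits constant steps $\lambda<1/\mathrm{Lip}(A)$.

For a generalized split feasibility problem, Izuchukwu *et al.* [16] avoided $\mathrm{Lip}(A)$ by the rule

$$\lambda_{j+1}=\min\Big\{\lambda_j,\ \frac{\mu\|v_j-z_j\|}{\|Av_j-Az_j\|}\Big\},\qquad 0<\mu<1, \tag{1.3}$$

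where $v_j,z_j$ are the current trial points and the step is unchanged if $Av_j=Az_j$. Enyi *et al.* [12] then proposed a scheme that also avoids $\|L\|$. As justification [12, Remark 5.9 and Theorem 5.3], they quote a theorem of Hendrickx and Olshevsky [14]: for rational $p\neq1,2$, it is NP-hard to compute $\|L\|_{p\to p}$ to arbitrary relative accuracy, even for entries in $\{-1,0,1\}$.

That theorem does not settle the matter, because an overestimate by a factor of two gives a perfectly good step size. The following is known about coarser estimates for $n\times n$ matrices, where $\eta>0$ is arbitrary.

- If $p=1$ or $q=\infty$, the norm is a largest column or row norm. If $q\le2\le p$, Nesterov [19] gave a constant-factor algorithm. For other exponents, polynomial factors are available [13, 24]. Nonnegative matrices can be easier [3, 21].
- Suppose $1<p,q<\infty$ lie strictly on the same side of $2$. Bhaskara and Vijayaraghavan [3] (for $p\ge q$) and Bhattiprolu *et al.* [4] (for $p<q$) excluded the factor $2^{(\log n)^{1-\eta}}$, unless NP has randomized quasi-polynomial algorithms. With larger tensor powers, such arguments give $n^{c/\log\log n}$ under the Exponential Time Hypothesis (ETH).
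- Those arguments do not cover $p\le2\le q$. For the $2\to4$ norm, Barak *et al.* [2] excluded the factor $2^{(\log n)^{1/2-\eta}}$ under ETH. We know of no larger worst-case hardness factor in this range.

This leads to two questions.

- For which $p,q$ can an upper bound within a factor $n^{o(1)}$ of $\|L\|_{p\to q}$ be found in polynomial time?
- In Euclidean space, where the matrix norm is easy, does rule (1.3) guarantee longer steps than an efficiently computed Lipschitz bound can?

We answer both under the randomized Gap-ETH. Such a bound can be found only in the classical cases listed first, and the answer to the second question is yes. Under the randomized ETH, we raise the hardness factor of the $2\to4$ norm to $n^{1/(\log\log n)^K}$, and prove the same bound for every non-classical pair.

Section 2 collects the tools. Section 3 states the theorems and the main reduction, and Section 4 contains the proofs. Sections 5 and 6 give applications and an example.

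## 2. Preliminaries

The exponents $p,q\in[1,\infty]$ are fixed, and are rational or infinite. A prime denotes the conjugate exponent. Logarithms are natural. A *sign matrix* has all entries in $\{-1,1\}$.

**Definition 2.1.** The pair $(p,q)$ is *classical* if $p=1$, or $q=\infty$, or $q\le2\le p$.

**Definition 2.2.** A randomized algorithm approximates a quantity $\Phi\ge0$ with *ratio* $R(n)$ if, on every input of sufficiently large dimension $n$, its output lies in $[\Phi,R(n)\Phi]$ with probability at least $2/3$.

The success probability can be raised by taking the median of independent runs.

For a multigraph with vertex set $[N]$ and edge multiset $E$, put

$$H(y)=-\frac1{|E|}\sum_{ij\in E}y_iy_j,\qquad y\in\{-1,1\}^N .$$

The fraction of edges cut by $y$ is $(1+H(y))/2$.

**Definition 2.3.** Let $\gamma\in(0,1]$ be rational and $\Delta\ge1$. An instance of $\mathrm{Cut}(\gamma,\Delta)$ is a multigraph of maximum degree at most $\Delta$, without loops or isolated vertices, together with a rational $\alpha\in[0,1]$. It is a *yes-instance* if $\max H\ge\alpha$, and a *no-instance* if $\max H\le\alpha-\gamma$.

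Call a 3-CNF formula *$\gamma_0$-unsatisfiable* if every assignment violates at least a $\gamma_0$ fraction of its clauses.

**Lemma 2.1.**

(i) ([9]) *There are absolute constants $\gamma_0,b_0>0$ and a polynomial-time map from 3-CNF formulas with $M$ clauses to 3-CNF formulas with $O(M(\log M)^{b_0})$ clauses. It preserves satisfiability and sends unsatisfiable formulas to $\gamma_0$-unsatisfiable ones.*

(ii) (The standard linear-size reductions of [20].) *For every $\gamma_0>0$ there are $\gamma,\Delta$ and a polynomial-time map from 3-CNF formulas with $M$ clauses to instances of $\mathrm{Cut}(\gamma,\Delta)$ with $O(M)$ vertices. It sends satisfiable formulas to yes-instances and $\gamma_0$-unsatisfiable formulas to no-instances.*

We write $\|\cdot\|_{L_r}$ for norms with respect to a probability measure, which on a finite set is the uniform one. On $\{-1,1\}^N$ let $\chi_S(y)=\prod_{i\in S}y_i$. For $0<\rho<1$, the *noise operator* is defined by $T\chi_S=\rho^{|S|}\chi_S$. It factors as $T=T_1\cdots T_N$, where $T_i$ averages over keeping the $i$th sign with probability $(1+\rho)/2$ and reversing it otherwise.

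**Lemma 2.2** ([5]). *If $2\le q<\infty$ and $f$ is a linear combination of the $\chi_S$ with $|S|=j$, then $\|f\|_{L_q}\le(q-1)^{j/2}\|f\|_{L_2}$.*

The next two lemmas are routine sampling arguments.

**Lemma 2.3.** *Let $1\le r<\infty$. There is an integer $C_r$ with the following property. Let $\xi$ be a random vector in $[-1,1]^d$, $d\ge2$, and let the rows of $B$ be $\ell=d^{C_r}$ independent copies of $\xi$. With probability at least $0.99$,*

$$\Big|\ell^{-1/r}\|Bx\|_r-\|\langle\xi,x\rangle\|_{L_r}\Big|\le\tfrac14\|x\|_2\qquad\text{for all }x\in\mathbb R^d .$$

*Proof.* Take a $1/(16\sqrt d)$-net of the unit sphere with at most $(48\sqrt d)^d$ points. At a fixed point of the net, Hoeffding's inequality shows that the $r$th powers of the two seminorms differ by more than $8^{-r}$ with probability at most $2\exp(-2\ell(64d)^{-r})$. For large $C_r$, a union bound shows that the seminorms differ by at most $1/8$ on the whole net, with probability at least $0.99$. Both are $\sqrt d$-Lipschitz, which gives the claim. □

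**Lemma 2.4.** *Let $p>1$ and $q<\infty$. Let $B$ be a rational $r\times r$ matrix with $\max|B_{ij}|=1$. In randomized polynomial time one can construct an $n\times n$ sign matrix $L$, with $n\ge r$, such that with probability at least $0.98$,*

$$\tfrac12\|B\|_{p\to q}\le (r/n)^{1/p'+1/q}\|L\|_{p\to q}\le\tfrac32\|B\|_{p\to q}.$$

*Proof.* For an $n\times n$ matrix $X$, let $[X]_{s,t}$ be the supremum of $n^{-2}y^{\mathsf T}Xx$ over $\|x\|_{L_s},\|y\|_{L_t}\le1$. Then $[X]_{p,q'}=n^{-1/p'-1/q}\|X\|_{p\to q}$.

Let $n$ be a multiple of $r$. Form $\widetilde B$ by replacing each entry of $B$ with a constant square block of side $n/r$. Averaging over blocks contracts every $L_s$ norm, so $[\widetilde B]_{p,q'}=[B]_{p,q'}\ge r^{-2}$.

Choose independent signs $L_{ij}$ with means $\widetilde B_{ij}$, and put $X=L-\widetilde B$. At most $2n^3$ terms of $\mathbb E\operatorname{tr}(XX^{\mathsf T})^2$ are nonzero, and each is at most $16$. Hence $[X]_{2,2}\le8n^{-1/4}$ with probability at least $0.99$. Also $[X]_{1,1}\le2$. With $s=\min\{p,q',2\}>1$, the Riesz–Thorin theorem gives

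$$[X]_{p,q'}\le[X]_{s,s}\le8n^{-1/(2s')}.$$

This is at most $r^{-2}/2$ for some $n$ polynomial in $r$. The remaining probability $0.01$ allows the signs to be generated from polynomially many fair bits. □

## 3. Main Contributions

**Assumptions.** Each assertion below uses one of two standard hypotheses. Both refer to bounded-error randomized algorithms and to 3-CNF formulas with $M$ clauses.

**(A1)** *Randomized ETH* (see [15]). For some $\delta>0$, satisfiability cannot be decided in time $O(2^{\delta M})$.

**(A2)** *Randomized Gap-ETH* (see [10, 18]). For some $\delta,\gamma_0>0$, satisfiable formulas cannot be distinguished from $\gamma_0$-unsatisfiable ones in time $O(2^{\delta M})$.

**Theorem 3.1.** *Let $(p,q)$ be non-classical, and consider randomized algorithms that approximate $\|L\|_{p\to q}$ for $n\times n$ sign matrices.*

(i) *Under* (A2), *there is $c>0$ such that, for every $\kappa\ge2$, no algorithm with running time $O(n^\kappa)$ has ratio $n^{c/(\kappa^2\log^3\kappa)}$. In particular, no polynomial-time algorithm has ratio $n^{o(1)}$.*

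(ii) *Under* (A1), *no polynomial-time algorithm has ratio $n^{1/(\log\log n)^K}$, where $K$ is an absolute constant.*

Thus, under (A2), every $p\to q$ norm either has a polynomial-time approximation with constant ratio or has none with ratio $n^{o(1)}$. For the norms discussed in [12, 14] we obtain more.

**Theorem 3.2.** *If $p=q\notin\{1,2,\infty\}$, the ratios in Theorem 3.1 can be replaced by $n^{c/\log\kappa}$ in* (i) *and by $n^{c/\log\log\log n}$ in* (ii), *for some $c>0$.*

Theorem 3.1 rests on the following construction for the $2\to q$ norm, $2<q<\infty$.

**Algorithm 3.1 (from a graph to a matrix).**

*Initialization:* Take an instance of $\mathrm{Cut}(\gamma,\Delta)$ and a small $\varepsilon>0$ whose reciprocal is an integer.

*Step 1.* Choose a rational $\rho\in(0,1)$, with $O(\log(1/\varepsilon))$ bits, such that

$$\varepsilon\le q-1-\rho^{-2}\le2\varepsilon. \tag{3.1}$$

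Define $\theta_0>0$ and $m$ by

$$\tanh((q-1)\theta_0)=\rho^{-2}\tanh\theta_0,\qquad m=\tanh(q\theta_0). \tag{3.2}$$

*Step 2.* Choose a rational $h$ with $m^2(\alpha-\gamma/2)\le h\le m^2(\alpha-\gamma/4)$, and put

$$\Omega=\{y\in\{-1,1\}^N:H(y)\ge h\}.$$

*Step 3.* Put $k=\lceil C_0\varepsilon N\rceil$ and $d=\sum_{j\le k}\binom Nj$, where the integer $C_0=C_0(q)\ge1$ is fixed in Lemma 4.3. For uniformly random $y$, let

$$\xi=\mathbf 1_\Omega(y)\big(\rho^{|S|}\chi_S(y)\big)_{|S|\le k}\in[-1,1]^d. \tag{3.3}$$

*Output:* A matrix $B$ whose rows are $\ell=d^{C_q}$ independent copies of $\xi$.

**Remark 3.1.** The operator $T:L_2\to L_q$ has norm one exactly when $\rho^{-2}\ge q-1$. Condition (3.1) places $\rho$ just beyond this threshold. The constant function then gives way to $2^N$ extremal product functions, one for each sign vector, and all of them are concentrated on degrees $O(\varepsilon N)$. So a space of dimension $\exp(O(\varepsilon N\log(1/\varepsilon)))$ represents every cut of the graph. The main task is to show that no other function does well on $\Omega$ when the graph has no large cut.

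**Remark 3.2.** Reductions of subexponential size were used in [1, 2, 18]. The ratios in Theorem 3.1 have the same form as those of Manurangsi [17] for the densest $k$-subgraph problem. Lemma 4.2 is a pointwise form of the usual induction for hypercontractivity [5]. Conditioning on random coordinates, used in Lemma 4.4, is familiar from correlation rounding [22], and related approximations by mixtures of product measures appear in [11]. Changing exponents through Euclidean embeddings follows [4]. Theorem 3.2 combines the gadget of [3, 14] with a matrix analogue of Dinur's unordered repetition for label cover [10].

## 4. Complexity Analysis

Positive constants $c,C,\varepsilon_0$ depend only on $p,q,\gamma,\Delta$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. In Lemmas 4.1–4.4 we assume $2<q<\infty$ and $\varepsilon\le\varepsilon_0$, and use the notation of Algorithm 3.1. Put

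$$\varphi_s(x)=\frac{1+sx}{\sqrt{1+s^2}}\quad(x=\pm1,\ |s|\le1),\qquad \zeta(a)=\big||a|-m\big| .$$

The $\varphi_s$ are exactly the nonnegative functions of one sign with $L_2$ norm one.

**Lemma 4.1.** *Equation (3.2) has a unique positive solution. There are $s_0\in(0,1)$ and $g_0\ge c\varepsilon^2$, with $s_0^2\asymp m^2\asymp\varepsilon$, such that*

$$\big(T\varphi_{\pm s_0}(y)\big)^q=e^{g_0}(1\pm my),\qquad y=\pm1. \tag{4.1}$$

*Moreover, for every $s\in[-1,1]$ and every random sign $Y$ with mean $a$,*

$$\mathbb E\log\frac{(T\varphi_s(Y))^q}{1+aY}\le g_0-c\varepsilon\,\zeta(a)^2. \tag{4.2}$$

*Proof.* Take $\varepsilon_0\le(q-2)/4$, so that $q/2\le\rho^{-2}\le q$. Write $\rho s=\tanh\theta$. Then $|\theta|\le\bar\theta:=\operatorname{artanh}\sqrt{2/q}$, and

$$(T\varphi_s(y))^q=e^{g(\theta)}(1+by),\qquad b=\tanh(q\theta), \tag{4.3}$$

where

$$g(\theta)=\log\cosh(q\theta)-\frac q2\log\big(\cosh^2\theta+\rho^{-2}\sinh^2\theta\big).$$

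Put $u=\tanh\theta$, $v=\tanh((q-1)\theta)$ and $\psi(\theta)=v/u$, with $\psi(0)=q-1$. The addition formula for $\tanh$ gives

$$g'(\theta)=q\Big(\frac{u+v}{1+uv}-\frac{u+\rho^{-2}u}{1+\rho^{-2}u^2}\Big)=\frac{q\,u(1-u^2)\,(\psi(\theta)-\rho^{-2})}{(1+uv)(1+\rho^{-2}u^2)}. \tag{4.4}$$

For $\theta>0$,

$$(\log\psi)'(\theta)=\frac{2(q-1)}{\sinh(2(q-1)\theta)}-\frac2{\sinh2\theta}<0,$$

because $x/\sinh x$ is decreasing. Near zero this expression is $-\frac23q(q-2)\theta+O(\theta^3)$. Hence $-\psi'(\theta)\asymp\theta$ on $(0,\bar\theta]$.

By (3.1), the equation $\psi(\theta_0)=\rho^{-2}$ therefore has a unique positive solution, and $\theta_0^2\asymp\varepsilon$. Put $s_0=\rho^{-1}\tanh\theta_0$ and $g_0=g(\theta_0)$. Then $s_0^2\asymp m^2\asymp\varepsilon$, and (4.1) follows from (4.3).

By (4.4), on $(0,\bar\theta]$ the derivative $g'(\theta)$ has the sign of $\theta_0-\theta$ and modulus at least $c\theta|\theta_0^2-\theta^2|$. Since $g$ is even, integration yields

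$$g_0-g(\theta)\ge c(\theta^2-\theta_0^2)^2\ge c\theta_0^2(|\theta|-\theta_0)^2\ge c\varepsilon\,\zeta(b)^2. \tag{4.5}$$

The last step uses $\zeta(b)\le q\,\big||\theta|-\theta_0\big|$. Taking $\theta=0$ gives $g_0\ge c\varepsilon^2$.

By (4.3), the left side of (4.2) equals $g(\theta)$ minus the relative entropy of the law with mean $a$ with respect to the law with mean $b$. Pinsker's inequality bounds this entropy below by $(a-b)^2/2$. Now (4.2) follows from (4.5) and $\zeta(a)^2\le2\zeta(b)^2+2(a-b)^2$. □

**Lemma 4.2.** *Let $f:\{-1,1\}^N\to\mathbb R$ satisfy $\|f\|_{L_2}=1$, and fix any ordering of $[N]$. There are functions $s_i(y)\in[-1,1]$, each depending only on the coordinates that precede $i$, such that*

$$|Tf(y)|\le\prod_{i=1}^N(T\varphi_{s_i(y)})(y_i)\qquad\text{for all }y .$$

*Proof.* We may assume that the ordering is the natural one. Let $F_i(y_1,\dots,y_i)$ be the $L_2$ norm of $T_1\cdots T_if$ in the last $N-i$ variables. Thus $F_0=1$ and $F_N=|Tf|$.

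Fix $y_1,\dots,y_{i-1}$, and set

$$\phi(x)=\big\|(T_1\cdots T_{i-1}f)(y_1,\dots,y_{i-1},x,\cdot)\big\|_{L_2},\qquad x=\pm1 .$$

This function is nonnegative and has $L_2$ norm $F_{i-1}$. So $\phi=F_{i-1}\varphi_{s_i}$ for some $s_i\in[-1,1]$. The triangle inequality gives $F_i\le(T\phi)(y_i)=F_{i-1}(T\varphi_{s_i})(y_i)$. Iterating proves the lemma. □

Put $\Theta=e^{g_0N/q}$. By Lemma 4.1, $\Theta\ge e^{c\varepsilon^2N}$.

**Lemma 4.3.** *For a suitable $C_0$ and every yes-instance, there is $x\in\mathbb R^d$ with $\|x\|_2\le1$ and*

$$\|\langle\xi,x\rangle\|_{L_q}\ge(c\varepsilon)^{1/q}\,\Theta-1 .$$

*Proof.* Choose $w\in\{-1,1\}^N$ with $H(w)\ge\alpha$, and put $f(y)=\prod_i\varphi_{s_0w_i}(y_i)$. Then $\|f\|_{L_2}=1$. By (4.1),

$$\|\mathbf 1_\Omega Tf\|_{L_q}^q=\Theta^q\,\mathbb P(Y\in\Omega),$$

where the $Y_i$ are independent signs with means $mw_i$. Since $H\le1$ and $h\ge-1$,

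$$m^2\alpha\le\mathbb EH(Y)\le h+2\,\mathbb P(Y\in\Omega).$$

Hence $\mathbb P(Y\in\Omega)\ge m^2\gamma/8\ge c\varepsilon$.

By Lemma 2.2, the part of $Tf$ of degree $j\geq1$ has $L_q$ norm at most

$$(q-1)^{j/2}s_0^j\binom Nj^{1/2}\le\big(e(q-1)s_0^2N/j\big)^{j/2}.$$

Choose $C_0$ so that $C_0\varepsilon\ge4e(q-1)s_0^2$ for all $\varepsilon\le\varepsilon_0$. For $j>k$ the last bound is then at most $2^{-j}$. Deleting all degrees above $k$ thus changes $Tf$ by at most $1$ in $L_q$. Take $x$ to be the vector of Fourier coefficients of $f$ of degree at most $k$. □

**Lemma 4.4.** *For every no-instance and every $f$ with $\|f\|_{L_2}=1$,*

$$\|\mathbf 1_\Omega Tf\|_{L_q}\le\Theta\,e^{-c\varepsilon^3N}.$$

*Proof.* Let $V=\|\mathbf 1_\Omega Tf\|_{L_q}^q$, which we may assume positive. Let $Y$ be a random point with density $\mathbf 1_\Omega|Tf|^q/V$ with respect to the uniform measure. For $I\subset[N]$ define

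$$a_i(I)=\mathbb E[Y_i\mid Y_{I\setminus\{i\}}],\qquad w_i(I)=\operatorname{sgn}a_i(I),$$

with $\operatorname{sgn}0=1$.

*Step 1: a large $V$ forces the conditional means to be near $\pm m$.* Fix an ordering, and let $P_i$ be the set of predecessors of $i$. By the chain rule, the density of $Y$, evaluated at $Y$, equals $\prod_i(1+a_i(P_i)Y_i)$. Apply Lemma 4.2, and then (4.2) conditionally on $Y_{P_i}$ for each $i$. This gives

$$\log V=\mathbb E\log\frac{|Tf(Y)|^q}{\prod_i(1+a_i(P_i)Y_i)}\le Ng_0-c\varepsilon\sum_i\mathbb E\,\zeta(a_i(P_i))^2. \tag{4.6}$$

The law of $Y$ does not depend on the ordering, so we may average (4.6) over all orderings.

Let $I_t$ be a random set, independent of $Y$, that contains each index independently with probability $t$. Put $z_i(t)=\mathbb E\,\zeta(a_i(I_t))$. Order the indices by independent uniform times in $[0,1]$. Given that $i$ has time $t$, the set $P_i$ is distributed as $I_t\setminus\{i\}$. So (4.6) and Jensen's inequality yield

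$$\log V\le Ng_0-c\varepsilon N\int_0^1\Big(\frac1N\sum_iz_i(t)\Big)^2dt. \tag{4.7}$$

*Step 2: the signs of the conditional means predict the correlations.* Fix an edge $ij$ and a set $I$ containing neither endpoint. Write $a=a_i(I)$ and $\tilde a=a_i(I\cup\{j\})$. Then

$$\mathbb E[Y_iY_j\mid Y_I]=a\,a_j(I)+\mathbb E[(\tilde a-a)Y_j\mid Y_I].$$

The first term differs from $m^2w_i(I)w_j(I)$ by at most $\zeta(a)+\zeta(a_j(I))$.

For the second term, note that $w_i(I)(\tilde a-a)$ has conditional mean zero given $Y_I$. It is also bounded above by $|\tilde a|-|a|\le\zeta(\tilde a)+\zeta(a)$. The mean modulus of a centered variable is twice the mean of its positive part, so

$$\mathbb E\big[|\tilde a-a|\ \big|\ Y_I\big]\le2\zeta(a)+2\,\mathbb E[\zeta(\tilde a)\mid Y_I].$$

Consequently,

$$\big|\mathbb EY_iY_j-m^2\,\mathbb Ew_i(I)w_j(I)\big|\le3\,\mathbb E\zeta(a)+\mathbb E\zeta(a_j(I))+2\,\mathbb E\zeta(\tilde a).$$

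Multiply by $\mathbb P(I_t=I)$, where $0<t<1$, and sum over all $I$ avoiding $i$ and $j$. For the last term, use $\mathbb P(I_t=I)\le t^{-1}\mathbb P(I_t=I\cup\{j\})$. Writing $w=w(I_t)$, we obtain

$$\Big|(1-t)^2\,\mathbb EY_iY_j-m^2\,\mathbb E\big[\mathbf 1_{\{i,j\notin I_t\}}w_iw_j\big]\Big|\le\frac5t\big(z_i(t)+z_j(t)\big). \tag{4.8}$$

*Step 3: comparison with the largest cut.* Removing the indicator in (4.8) changes that expectation by at most $2t$. Average over the edges, using $|E|\ge N/2$ and the degree bound:

$$(1-t)^2\,\mathbb EH(Y)\le m^2\big(\mathbb EH(w)+2t\big)+\frac{10\Delta}{t}\cdot\frac1N\sum_iz_i(t).$$

Since $Y\in\Omega$, the left side is at least $m^2(\alpha-\gamma/2-2t)$. Since we have a no-instance, $H(w)\le\alpha-\gamma$ for every outcome. Therefore, for $\gamma/32\le t\le\gamma/16$,

$$\frac1N\sum_iz_i(t)\ge\frac{t\,m^2}{10\Delta}\Big(\frac\gamma2-4t\Big)\ge c\varepsilon .$$

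Substituting into (4.7) gives $\log V\le Ng_0-c\varepsilon^3N$, as required. □

The next lemma, a version of the construction in [3, 14], is needed only for Theorem 3.2.

**Lemma 4.5.** *Let $2<p<\infty$. There is an integer $\Lambda=\Lambda(p,\gamma)\ge1$ with the following property. Every instance of $\mathrm{Cut}(\gamma,\Delta)$ yields an explicit square matrix $B_0$ of order $5|E|$ such that*

$$\Lambda+\beta\le\|B_0\|_{p\to p}^p\le\Lambda+\beta+\gamma/4,\qquad \beta=\tfrac12(1+\max H).$$

*Proof.* For real $a,b,z$ put

$$W=\tfrac14\big(|a|^p+|b|^p+2|z|^p\big),\qquad U=2^{-p-1}\sum_\pm\big(|a\pm z|^p+|b\pm z|^p\big).$$

We have $\|(a+z,a-z)\|_p\le\sqrt2\,\|(a,z)\|_2\le2^{1-1/p}\|(a,z)\|_p$. Hence $U\le W$, with equality exactly when $|a|=|b|=|z|$.

We claim that, for large $\Lambda$,

$$\Big|\frac{a-b}2\Big|^p+\Lambda U\le\Big(\Lambda+\beta+\frac\gamma4\Big)W+\big(\mathbf 1_{\{\sigma\ne\tau\}}-\beta\big)|z|^p \tag{4.9}$$

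for all $\beta\in[0,1]$ and all signs $\sigma,\tau$ with $\sigma a\ge0$ and $\tau b\ge0$. By homogeneity, it suffices to consider the compact set of parameters with $W=1$. Where $U=W$, we have $a=\sigma$, $b=\tau$ and $|z|=1$, and (4.9) holds with slack $\gamma/4$. So (4.9) holds on a neighborhood of these points for $\Lambda=0$, and hence for all $\Lambda\ge0$. Outside that neighborhood, $W-U$ has a positive lower bound, so a large $\Lambda$ suffices.

Substitute $(a,b)=(x_i,x_j)$ and average over the edges. The average of $W$ is the $p$th power of a weighted $\ell_p$ norm of $(x,z)$. The average of the left side of (4.9) is a weighted sum of the $p$th powers of the moduli of $5|E|$ linear forms. Absorbing the weights and adding zero columns defines $B_0$.

Use the signs of the $x_i$ in (4.9). The average of its last term is then nonpositive, which proves the upper bound. An optimal cut $x$, with $z=1$, proves the lower bound. □

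**Proposition 4.1.** *Let $(p,q)$ be non-classical. Put $\omega=1$ if $p=q$, and $\omega=3$ otherwise. Let $N$ be large and $N^{-1/4}\le\varepsilon\le\varepsilon_0$, with $1/\varepsilon$ an integer. In randomized time*

$$\exp\big(C\varepsilon N\log(1/\varepsilon)\big), \tag{4.10}$$

*an $N$-vertex instance of $\mathrm{Cut}(\gamma,\Delta)$ can be transformed into an $n\times n$ sign matrix $L$, with $n\ge2^{\varepsilon N}$, and a rational $\tau>0$. With probability at least $0.9$,*

$$\|L\|_{p\to q}\ge\tau\ \text{ for a yes-instance},\qquad \|L\|_{p\to q}\le\tau e^{-c\varepsilon^\omega N}\ \text{ for a no-instance}.$$

*Proof.* Since $\|L\|_{p\to q}=\|L^{\mathsf T}\|_{q'\to p'}$, we may assume $p>1$ and $2<q<\infty$. Since $\varepsilon^3N\ge N^{1/4}$, factors polynomial in $N$ can be absorbed into the gap.

It suffices to construct a rational matrix with the stated gap and at least $2^{\varepsilon N}$ rows. We can then pad it to a square, rescale it and apply Lemma 2.4, adjusting $\tau$ by the known scale factors. If the matrix is zero, any sign matrix of the required size with a large enough $\tau$ will do.

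*Case $p\ne q$.* Run Algorithm 3.1. Its dimension satisfies $2^k\le d\le(eN/k)^k$. The numbers $\theta_0$, $m$ and $\Theta$ can be computed to the required accuracy in time polynomial in $N$, using bisection for $\theta_0$. So the running time has the form (4.10).

For $x\in\mathbb R^d$ we have $\langle\xi,x\rangle=\mathbf 1_\Omega Tf$, where $f=\sum_Sx_S\chi_S$ and $\|f\|_{L_2}=\|x\|_2$. Apply Lemmas 2.3, 4.3 and 4.4, and recall that $\Theta\ge e^{c\varepsilon^2N}$. With probability at least $0.99$,

$$\ell^{-1/q}\|B\|_{2\to q}\ \begin{cases}\ge\Theta/N&\text{for a yes-instance},\\ \le2\Theta e^{-c\varepsilon^3N}&\text{for a no-instance}.\end{cases} \tag{4.11}$$

Now apply Lemma 2.3 with $r=p'<\infty$ to a uniform vector in $\{-1,1\}^d$. Khintchine's inequality holds for $r\ge1$ with lower constant $1/2$. So, with probability at least $0.99$, we obtain a matrix $G$ with $\ell_1=d^{C_{p'}}$ rows such that

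$$\tfrac14\|x\|_2\le\ell_1^{-1/p'}\|Gx\|_{p'}\le C\|x\|_2\qquad\text{for all }x .$$

By duality,

$$\|BG^{\mathsf T}\|_{p\to q}=\|GB^{\mathsf T}\|_{q'\to p'}\asymp\ell_1^{1/p'}\|B^{\mathsf T}\|_{q'\to2}=\ell_1^{1/p'}\|B\|_{2\to q}.$$

By (4.11), the matrix $BG^{\mathsf T}$ has the required gap.

*Case $p=q$.* Take $B_0$ from Lemma 4.5, of order $r=5|E|\asymp N$, and put $k=\lceil\varepsilon N\rceil$. Applying one factor at a time shows that $\|B_0^{\otimes k}\|_{p\to p}\le\|B_0\|_{p\to p}^k$. Equality is attained at a tensor $x^{\otimes k}$. So the restriction of $B_0^{\otimes k}$ to the invariant subspace of symmetric tensors has norm exactly $\|B_0\|_{p\to p}^k$.

This subspace is spanned by the indicators of the permutation orbits $O_\nu\subset[r]^k$, where $\nu$ records the multiplicities. These indicators have disjoint supports. After normalization, they identify the subspace isometrically with $\ell_p^{d}$, where

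$$2^k\le d=\binom{r+k-1}{k}\le(2er/k)^k .$$

Let $(i_1,\dots,i_k)\in O_\nu$. The $(\nu,\tilde\nu)$ entry of the restricted operator is $(|O_\nu|/|O_{\tilde\nu}|)^{1/p}$ times the coefficient of the monomial $X^{\tilde\nu}$ in

$$\prod_{l=1}^k\sum_{j=1}^r(B_0)_{i_lj}X_j .$$

Every partial product has at most $d$ monomials. Hence all entries can be computed within $d^{-2}$ in time polynomial in $d$, and this rounding changes the norm by at most $1$.

By Lemma 4.5, $\|B_0\|_{p\to p}^p$ is at least $\Lambda+(1+\alpha)/2$ for a yes-instance. For a no-instance it is at most this number minus $\gamma/4$. Both bounds exceed $1$, and their quotient is at least $1+c$. Raising them to the power $k/p$ gives the gap $e^{c\varepsilon N}$. □

**Proof of Theorems 3.1 and 3.2.** The order $n$ in Proposition 4.1 is at most (4.10). Hence the gap exceeds $n^{\eta}$, where

$$\eta=\frac{c\,\varepsilon^{\omega-1}}{\log(1/\varepsilon)}. \tag{4.12}$$

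Suppose an algorithm has ratio $n^\eta$ and running time $O(n^\kappa)$, with $\kappa\ge2$. Comparing the median of a few of its outputs with $\tau$ decides $\mathrm{Cut}(\gamma,\Delta)$, with bounded error, in time

$$O\big(\exp(C\kappa\varepsilon N\log(1/\varepsilon))\big). \tag{4.13}$$

(i) By (A2) and Lemma 2.1(ii), there are $\gamma,\Delta,\delta_1>0$ such that $\mathrm{Cut}(\gamma,\Delta)$ cannot be decided in time $O(e^{\delta_1N})$. Take $\varepsilon=1/\lceil C_1\kappa\log\kappa\rceil$. If $C_1$ is large enough, independently of $\kappa$, then $\varepsilon\le\varepsilon_0$ and (4.13) is $O(e^{\delta_1N})$. So the algorithm cannot exist. In (4.12) we have $\eta\ge c/(\kappa^2\log^3\kappa)$ in all cases, and $\eta\ge c/\log\kappa$ when $p=q$. Here $c$ may also depend on $\delta_1$.

(ii) By Lemma 2.1, satisfiability with $M$ clauses reduces to $\mathrm{Cut}(\gamma,\Delta)$ with $M\le N\le M(\log M)^{b_1}$ for large $M$. The constants $\gamma,\Delta,b_1$ are absolute, and the lower bound on $N$ is arranged by taking disjoint copies of the graph. Take $\varepsilon=1/\lceil(\log M)^{b_1+1}\rceil$. For every fixed $\kappa$, the time (4.13) is $2^{o(M)}$, so (A1) excludes the algorithm.

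Finally, $n\ge2^{\varepsilon N}$ gives $\log\log n\ge\frac12\log M$, and so $1/\varepsilon\le C(\log\log n)^{b_1+1}$. For large $M$, (4.12) yields $\eta\ge(\log\log n)^{-K}$ with $K=2b_1+3$. When $p=q$, it yields $\eta\ge c/\log\log\log n$. □

## 5. Applications

### The split linear inverse problem

The application in [12] minimizes $\mathcal F+\mathcal G$ under a split constraint, with $A=\nabla\mathcal F$. On Euclidean space, consider the convex data term

$$\mathcal F(u)=\tfrac12\|Du-z\|_q^2,\qquad 2<q<\infty,$$

where $q$ is rational and $D$ is an $n\times n$ sign matrix. Its gradient $A$ is monotone and Lipschitz continuous.

**Corollary 5.1.** *No randomized polynomial-time algorithm returns, for all such data and with probability at least $2/3$, a step $\lambda$ satisfying*

$$\frac1{R(n)\,\mathrm{Lip}(A)}\le\lambda\le\frac1{\mathrm{Lip}(A)}.$$

*This holds for every $R(n)=n^{o(1)}$ under* (A2), *and for $R(n)=n^{1/(\log\log n)^{K+1}}$ under* (A1). *In contrast, rule (1.3) with $\lambda_1=1$ gives $\lambda_j\ge\mu/\mathrm{Lip}(A)$ for every $j$.*

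*Proof.* We first show that

$$\|D\|_{2\to q}^2\le\mathrm{Lip}(A)\le(q-1)\|D\|_{2\to q}^2. \tag{5.1}$$

At $v\ne0$, the second derivative of $\frac12\|\cdot\|_q^2$ in a direction $x$ is nonnegative and at most $(q-1)\|v\|_q^{2-q}\sum_i|v_i|^{q-2}x_i^2$. By Hölder's inequality, this is at most $(q-1)\|x\|_q^2$. Together with the continuity of $A$, this proves the upper bound.

For the lower bound, divide the inequality

$$\mathcal F(tu)\le\mathcal F(0)+t\langle A0,u\rangle+\tfrac12t^2\,\mathrm{Lip}(A)\|u\|_2^2$$

by $t^2$ and let $t\to\infty$.

By (5.1), the number $\lambda^{-1/2}$ would approximate $\|D\|_{2\to q}$ with ratio $\sqrt{(q-1)R(n)}$. This contradicts Theorem 3.1. For the last assertion, each quotient in (1.3) is at least $\mu/\mathrm{Lip}(A)$, and $\mathrm{Lip}(A)\ge1$ by (5.1). □

### The LASSO problem and tensor norms

For the LASSO, the global Lipschitz constant $\|D\|_{2\to2}^2$ can be approximated accurately in polynomial time. The largest curvature along sparse directions is instead the sparse eigenvalue $\sigma_k(D)^2$, where

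$$\sigma_k(D)=\max\{\|Du\|_2:\ \|u\|_2=1,\ u\text{ has at most }k\text{ nonzero entries}\}.$$

This eigenvalue is also the optimal value of sparse principal component analysis for $D^{\mathsf T}D$.

**Corollary 5.2.** *With the assumptions and ratios $R(n)$ of Corollary 5.1, neither of the following quantities can be approximated in randomized polynomial time:*

(i) *$\sigma_k(D)^2$, for an $n\times n$ sign matrix $D$, with $k$ part of the input;*

(ii) *the spectral norm of a real $n\times n\times n$ tensor, that is, the maximum of its trilinear form over Euclidean unit vectors.*

*Proof.* (i) Put $\Sigma=\max_kk^{-1/4}\sigma_k(D)$. We claim that

$$\Sigma\le\|D\|_{4/3\to2}\le(1+\log_2n)\,\Sigma .$$

The first inequality holds because $\|u\|_{4/3}\le k^{1/4}\|u\|_2$ for $k$-sparse $u$.

For the second, let $\|u\|_{4/3}=1$. The $j$th largest entry of $u$ has modulus at most $j^{-3/4}$. For $k=1,2,4,\dots$, the entries with ranks in $[k,2k)$ thus form a $k$-sparse vector of Euclidean norm at most $k^{-1/4}$. Summing over these blocks proves the claim.

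Approximating every $\sigma_k(D)^2$, with amplified success probability, would therefore contradict Theorem 3.1 for $(p,q)=(4/3,2)$.

(ii) We use an identity from [2]. Let $D_i$ be the rows of $D$ and $e_i$ the standard basis vectors. The spectral norm of $\sum_iD_i\otimes D_i\otimes e_i$ is

$$\max_{\|u\|_2=\|v\|_2=1}\Big(\sum_i\langle D_i,u\rangle^2\langle D_i,v\rangle^2\Big)^{1/2}=\|D\|_{2\to4}^2,$$

by the Cauchy–Schwarz inequality. Apply Theorem 3.1 with $(p,q)=(2,4)$. □

**Remark 5.1.** For sparse principal component analysis, Chan *et al.* [8] proved NP-hardness for some constant ratio. They also proved hardness for every constant ratio under the Small-Set Expansion Hypothesis. Polynomial lower bounds for related sparse norms follow from the average-case planted clique conjecture (see [25]). Corollary 5.2 uses only worst-case hypotheses on satisfiability.

## 6. An Illustration

**Example 6.1.** For $q=4$, the one-variable problem of Lemma 4.1 has a closed-form solution. We have

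$$\|T\varphi_s\|_{L_4}^4=\frac{1+6\rho^2s^2+\rho^4s^4}{(1+s^2)^2}.$$

For $\rho^2\le1/3$, the maximum is attained at $s=0$. For $1/3<\rho^2<1$, it is attained at $\pm s_0$, where

$$s_0^2=\frac{3\rho^2-1}{\rho^2(3-\rho^2)}.$$

For instance, $\rho=3/5$ gives $s_0^2=25/297$, $e^{g_0}=162/161$ and $m=17\sqrt{33}/161$. The squared Fourier coefficients of each of the $2^N$ extremal products then have mean degree $25N/322$. The corresponding fraction of $N$ tends to zero as $\rho^2$ decreases to $1/3$.

## 7. Conclusion

Under the randomized Gap-ETH, the classical pairs are exactly those for which the $p\to q$ norm can be estimated within $n^{o(1)}$ in polynomial time. Under the randomized ETH, every other pair is hard within an almost polynomial factor. The same obstruction applies to Lipschitz constants of explicit monotone operators in Euclidean space, which gives a precise reason for using self-adaptive steps there.

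The excluded exponent in Theorem 3.1(i) decreases as the permitted polynomial running time grows. We have not shown that a single ratio $n^c$ is out of reach for all polynomial-time algorithms, nor have we derived these bounds from $\mathrm P\ne\mathrm{NP}$ alone.

## References

[1] Aaronson, S.; Impagliazzo, R.; Moshkovitz, D. AM with multiple Merlins. *Proc. CCC* (2014), 44–55.

[2] Barak, B.; Brandão, F. G. S. L.; Harrow, A. W.; Kelner, J.; Steurer, D.; Zhou, Y. Hypercontractivity, sum-of-squares proofs, and their applications. *Proc. STOC* (2012), 307–326.

[3] Bhaskara, A.; Vijayaraghavan, A. Approximating matrix $p$-norms. *Proc. SODA* (2011), 497–511.

[4] Bhattiprolu, V.; Ghosh, M.; Guruswami, V.; Lee, E.; Tulsiani, M. Inapproximability of matrix $p\to q$ norms. *SIAM J. Comput.* **52** (2023), 132–155.

[5] Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20** (1970), 335–402.

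[6] Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems* **18** (2002), 441–453.

[7] Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8** (1994), 221–239.

[8] Chan, S. O.; Papailiopoulos, D.; Rubinstein, A. On the approximability of sparse PCA. *Proc. COLT* (2016), 623–646.[9] Dinur, I. The PCP theorem by gap amplification. *J. ACM* **54** (2007), Art. 12.

[10] Dinur, I. Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover. *ECCC* TR16-128 (2016).

[11] Eldan, R. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* **28** (2018), 1548–1596.

[12] Enyi, C. D.; Ezeora, J. N.; Ugwunnadi, G. C.; Nwawuru, F.; Mukiawa, S. E. Generalized split feasibility problem: solution by iteration. *Carpathian J. Math.* **40** (2024), 655–679.

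[13] Guth, L.; Maldague, D.; Urschel, J. Estimating the matrix $p\to q$ norm. arXiv:2311.07677.

[14] Hendrickx, J. M.; Olshevsky, A. Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$. *SIAM J. Matrix Anal. Appl.* **31** (2010), 2802–2812.

[15] Impagliazzo, R.; Paturi, R.; Zane, F. Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63** (2001), 512–530.

[16] Izuchukwu, C.; Ogwo, G. N.; Mewomo, O. T. An inertial method for solving generalized split feasibility problems over the solution set of monotone variational inclusions. *Optimization* **71** (2022), 583–611.

[17] Manurangsi, P. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *Proc. STOC* (2017), 954–961.

[18] Manurangsi, P.; Raghavendra, P. A birthday repetition theorem and complexity of approximating dense CSPs. *Proc. ICALP* (2017), Art. 78.

[19] Nesterov, Y. Global quadratic optimization via conic relaxation. In *Handbook of Semidefinite Programming*, Kluwer, Boston, 2000.

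[20] Papadimitriou, C. H.; Yannakakis, M. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* **43** (1991), 425–440.

[21] Pirazzini, M.; Spielman, D. A. A fast and accurate algorithm for the $p\to q$ norm of sparse non-negative matrices. arXiv:2611.09601.

[22] Raghavendra, P.; Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA* (2012), 373–387.

[23] Schöpfer, F.; Schuster, T.; Louis, A. K. An iterative regularization method for the solution of the split feasibility problem in Banach spaces. *Inverse Problems* **24** (2008), 055008.

[24] Steinberg, D. *Computation of matrix norms with applications to robust optimization*. M.Sc. thesis, Technion, 2005.

[25] Tang, R.; Han, Y.; Zhang, A. R. From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.

[26] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.
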